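\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,mathrsfs}
\usepackage{hyperref}

\newcommand{\inner}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\eqdef}{\stackrel{\scriptscriptstyle\rm def}{=}}

\newtheorem{mtheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[The limit of a randomized projection algorithm]{Entropy and dimension of the limit of a randomized projection algorithm}
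\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relaxed projections onto convex sets, applied in an order given by an ergodic stationary noise, converge to a random point of the intersection. We study the law of this point. For finitely many smooth convex sets in general position in $\R^3$, and for almost every relaxation parameter in $(0,1)$ and initial point, the law is the sum of an atomic measure and a measure carried by the acute edges of the intersection. The latter has local dimension $\min\{1,h/2\chi\}$, where $h$ is the entropy of the noise seen by the edge and $\chi$ is the local rate of convergence. No independence or mixing is assumed. Fractal laws already occur for a cylinder and a half-space.
\end{abstract}

\maketitle

\section{Introduction}
\label{sc:intro}

The \emph{convex feasibility} problem asks for a point in the intersection $C$ of closed convex sets $C_1,\dots,C_q\subset\R^k$. The \emph{randomized projection algorithm} looks for one by moving towards a single set at each step:
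\begin{equation}
\label{eq:alg}
X_{n+1}=f_{\xi_n}(X_n),\qquad f_i\eqdef(1-\alpha)\,\mathrm{Id}+\alpha P_{C_i},\qquad X_0=x_0.
\end{equation}
Here $P_{C_i}$ is the projection onto $C_i$, the number $\alpha$ is a relaxation parameter, and $(\xi_n)$ is a random sequence of indices, the \emph{noise}.

The maps $f_i$ are paracontractions. Matias and Pent\'on Machado \cite{MP} proved that random iterations of paracontractions with a common fixed point converge almost surely, whatever ergodic stationary noise drives them. White noise had been treated in \cite{HLS}, and finite families in \cite{EKN}. Thus \eqref{eq:alg} returns a random variable $X\in C$, and as far as convergence is concerned all ergodic noises are alike.

In this paper, we ask \emph{what the law of $X$ is, and how much of the noise it retains}. For affine sets it retains nothing, since $X=P_C(x_0)$. For curved sets the answer is different. We show that on a typical acute edge of $C\subset\R^3$ the law of $X$ has local dimension
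\begin{equation}
\label{eq:formula}
\min\Big\{1,\frac{h}{2\chi}\Big\},
\end{equation}
where $h$ is the entropy of the noise and $\chi$ is the exponential rate at which $X_n$ approaches $X$, see Theorem \ref{th:one}. For sets in general position, the rest of the law is atomic, see Theorem \ref{th:three}. In particular, the law can be continuous and singular, with a dimension that is governed by the angle of the edge.

The literature on \eqref{eq:alg} deals with modes and rates of convergence; see \cite{CM} for a recent general framework. For deterministic alternating projections on manifolds, the rate and the position of the limit were studied in \cite{LM,AC}. We know of no earlier result on the dimension of the law of $X$.

The closest results come from fractal geometry. Formulas of the type \eqref{eq:formula} were proved for exponentially separated self-similar systems on the line by Hochman \cite{Hochman} for Bernoulli measures, and by Jordan and Rapaport \cite{JR} for ergodic measures. For projections of self-affine measures they were obtained in \cite{BHR,Rapaport}, for Bernoulli measures and strict contractions. These theorems do not cover even the linearization of \eqref{eq:alg}: its matrices do not commute, each has the eigenvalue $1$, and the noise is only ergodic.

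Let us comment on the proof. Near an edge, the orbit follows the normal fields of two boundaries. Its displacement along the edge is, to second order, the Lie bracket of these fields times the area swept out by the linearized orbit, plus a term that does not depend on the noise. Area is quadratic, and this explains the factor $2$ in \eqref{eq:formula}.

The main work is to find the dimension of this random area. We follow Hochman's strategy and use his inverse theorem: words that are confused at their own scale, but are distinguished at an exponentially smaller one, create too much entropy at the scales in between. To do without independence, we vary a block of the noise while keeping what precedes and follows it. At later times, the conditional law of the future is nearly determined by the most recent letters, which yields an approximate convolution. We return to the nonlinear iteration by a martingale argument in the spirit of the local entropy averages of Hochman and Shmerkin \cite{HS}.

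\subsection*{Organization of the paper}
Section \ref{sc:main} states the dimension formula near an edge and its linear counterpart. Section \ref{sc:app} applies it to feasibility problems in $\R^3$ and discusses the effect of the noise and of the relaxation. Section \ref{sc:proofs} collects the required facts on entropy and contains the proofs.

\section{Main results}
\label{sc:main}

\subsection{The law of the limit near an edge}
Throughout, $C_1,\dots,C_q\subset\R^k$ are closed convex sets with non-empty interiors and $C^\infty$ boundaries, and $C\neq\emptyset$. The sequence $(\xi_n)$ is ergodic and stationary, and each index has positive probability. We take $\alpha\in(0,1)$ and write $\lambda\eqdef1-\alpha$. Logarithms are in base $2$.

Let $\mu$ be the law of $X=\lim X_n$. We denote by $\underline{\dim}(\mu,x)$ and $\overline{\dim}(\mu,x)$ the lower and upper limits of $\log\mu(B(x,r))/\log r$ as $r\to0$, and by $\dim(\mu,x)$ their common value when they agree.

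Let $u_i$ be the signed distance to $\partial C_i$, positive outside $C_i$. It is smooth near $\partial C_i$.

\begin{definition}
A point $p\in C$ is an \emph{edge point of type $\{i,j\}$} if it lies on $\partial C_i$, on $\partial C_j$ and on no other boundary, and the vectors $\nabla u_i(p),\nabla u_j(p)$ are linearly independent. The cosine of the dihedral angle of $C$ at $p$ is
$$c(p)\eqdef-\inner{\nabla u_i(p)}{\nabla u_j(p)}.$$
We call $p$ \emph{acute} if $c(p)>0$ and \emph{obtuse} if $c(p)<0$. Let $\kappa(p)$ be the component of the Lie bracket $[\nabla u_i,\nabla u_j](p)$ tangent to $\partial C_i\cap\partial C_j$. We call $p$ \emph{twisted} if $\kappa(p)\neq0$.
\end{definition}

Assume in the rest of this section that $q=2$, and let $h\eqdef\lim\frac1nH(\xi_0,\dots,\xi_{n-1})$ be the entropy of the noise. Outside $C_1\cup C_2$ and near an edge point with cosine $c\in(0,1)$, the maps $f_1,f_2$ act on $(u_1,u_2)$, to first order, by the matrices
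$$
A_1=\begin{pmatrix}\lambda&0\\ \alpha c&1\end{pmatrix},\qquad
A_2=\begin{pmatrix}1&\alpha c\\0&\lambda\end{pmatrix}.
$$
By the Furstenberg--Kesten theorem, the limit
$$\chi(\alpha,c)\eqdef-\lim_{n\to\infty}\frac1n\log\norm{A_{\xi_{n-1}}\cdots A_{\xi_0}}$$
exists and is almost surely constant. It is positive, see \eqref{eq:chi}.

\begin{mtheorem}
\label{th:one}
Let $q=2$, $k\geq3$, and let $p$ be a twisted acute edge point. For every small enough open ball $B$ centered at $p$, for Lebesgue-almost every $\alpha\in(0,1)$ and Lebesgue-almost every $x_0\in B\setminus(C_1\cup C_2)$, the following holds with probability one. The limit $X$ is an edge point, $\norm{X_n-X}=2^{-\chi n+o(n)}$ with $\chi=\chi(\alpha,c(X))$, and
$$
\min\Big\{1,\frac{h}{2\chi}\Big\}\leq\underline{\dim}(\mu,X)\leq\overline{\dim}(\mu,X)\leq\min\Big\{k-2,\frac h{2\chi}\Big\}.
$$
In particular, $\dim(\mu,X)=\min\{1,h/2\chi\}$ if $k=3$ or $h\leq2\chi$.
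\end{mtheorem}

\begin{remark}
The twist cannot be dropped. For two balls, the orbit stays in the plane through $x_0$ and the centers, which meets the edge in two points. The relaxation cannot be dropped either: for $\alpha=1$ the maps are idempotent, and $X$ depends only on $\xi_0$. The exceptional sets in the theorem may depend on the noise. We do not determine the dimension when $k>3$ and $h>2\chi$.
\end{remark}

\subsection{Random iterations of the linearized maps}
\label{sbs:linear}
Let $\PP$ be the law on $\Omega=\{1,2\}^{\mathbb Z}$ of the two-sided extension of the noise, let $\theta$ be the shift, and put $\F_n\eqdef\sigma(\omega_i\colon i<n)$. Fix $\alpha,c\in(0,1)$ and write $A^n_\omega\eqdef A_{\omega_{n-1}}\cdots A_{\omega_0}$. For $Y=(u,v)$ we set $|Y|\eqdef|u|+|v|$, and we give $2\times2$ matrices the associated operator norm. Define $b_i(Y)\eqdef\det(Y,A_iY)$, that is,
$$b_1(Y)=\alpha u(v+cu),\qquad b_2(Y)=-\alpha v(u+cv).$$
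The quadratic form
\begin{equation}
\label{eq:Q}
Q_\omega(Y)\eqdef\sum_{n\geq0}b_{\omega_n}(A^n_\omega Y)
\end{equation}
is twice the signed area swept out by the orbit of $Y$.

As $n\to\infty$, the images of the positive quadrant under $A_{\omega_{-1}}\cdots A_{\omega_{-n}}$ shrink to a ray (Lemma \ref{lm:complex}). Let $Z(\omega)=(z(\omega),1-z(\omega))$ be its unit vector. We put
$$S(\omega)\eqdef Q_\omega(Z(\omega)),$$
and denote by $\eta_\omega$ the conditional law of $S$ given the past $\F_0$.

\begin{mtheorem}
\label{th:two}
Let $c\in(0,1)$. For Lebesgue-almost every $\alpha\in(0,1)$,
$$
-\frac1s\log\eta_\omega\big(B(S(\omega),2^{-s})\big)\longrightarrow\min\Big\{1,\frac h{2\chi(\alpha,c)}\Big\}
$$
in probability as $s\to\infty$.
\end{mtheorem}

In the limiting case $c=0$ we have $Q_\omega(Y)=\alpha uv\sum\pm\lambda^n$, with signs given by $\omega$. The measures $\eta_\omega$ are therefore non-commutative relatives of Bernoulli convolutions.

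\section{Applications}
\label{sc:app}

\subsection{Convex feasibility problem in $\R^3$}
Let $k=3$ and let $q$ be arbitrary. We say that the sets are in \emph{general position} if, with at most countably many exceptions, every point of $C$ lying on two or more boundaries is an obtuse edge point or a twisted acute edge point.

For $i\neq j$, condition on $\xi_0\in\{i,j\}$ and erase all other indices from the noise. The resulting sequence is a factor of a first return map, so it is ergodic and stationary. Let $h_{ij}$ and $\chi_{ij}(\alpha,c)$ be its entropy and its exponent.

\begin{mtheorem}
\label{th:three}
Let $C_1,\dots,C_q\subset\R^3$ be in general position. For almost every $\alpha\in(0,1)$ and almost every $x_0\in\R^3$, there is a countable set $D$ such that, with probability one, either $X\in D$, or $X$ is an acute edge point of some type $\{i,j\}$ and
$$
\dim(\mu,X)=\min\Big\{1,\frac{h_{ij}}{2\chi_{ij}(\alpha,c(X))}\Big\}.
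$$
\end{mtheorem}

\subsection{The effect of the noise and of the relaxation}
Let $q=2$ and $k=3$. In Lemma \ref{lm:real} we check that
\begin{equation}
\label{eq:chi}
0<\PP(\xi_0=1,\xi_1=2)\log\frac1{1-\alpha(1-c)}\leq\chi(\alpha,c)\leq\frac12\log\frac1{1-\alpha}.
\end{equation}
Hence, in the situation of Theorem \ref{th:one}, the law of the limit has positive dimension if and only if the noise has positive entropy. In that case it has dimension one as soon as $\alpha\leq1-2^{-h}$.

\begin{example}
Take the cylinder $C_1=\{x_1^2+x_2^2\leq1\}$ and the half-space $C_2=\{x_3\leq x_1\}$. At the edge point $(\cos t,\sin t,\cos t)$ we have
$$
c=\frac{\cos t}{\sqrt2},\qquad[\nabla u_1,\nabla u_2]=-\frac{\sin t}{\sqrt2}\,(-\sin t,\cos t,0).
$$
The point is twisted when $\sin t\neq0$, so the sets are in general position. The non-atomic part of $\mu$ is carried by the half of the ellipse where $\cos t>0$.

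Let the noise be a sequence of fair coin tosses, so that $h=1$, and let $\alpha$ and $x_0$ be typical. By \eqref{eq:chi}, this part of $\mu$ has dimension one if $\alpha\leq1/2$. On the arcs where $\alpha(1-c)>3/4$, its local dimension lies strictly between $0$ and $1$, so it is singular with respect to arc length. If $x_0$ is close to a point of such an arc and violates both constraints, then the arc carries all of $\mu$.
\end{example}

\section{Proofs}
\label{sc:proofs}

The letter $K$ denotes constants that may change from line to line. They may depend on $\alpha$, $c$, the sets and the noise, but not on times or scales. The same applies to the notation $O(\cdot)$.

\subsection{Entropy and the inverse theorem}
For a real random variable $V$ and $s\geq0$, put $[V]_s\eqdef\lfloor2^sV\rfloor$. Let $H_s(V|\A)$ be the conditional Shannon entropy of $[V]_s$ given a $\sigma$-algebra $\A$. We write $H_s(\nu)$ for the entropy of $[V]_s$ when $V$ has law $\nu$. We use the following standard facts, in which $m$ is a positive integer.
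\begin{itemize}
\item[(E1)] $H_s(V|\A)$ changes by $O(1)$ if $V$ is replaced by $aV+b+O(2^{-s})$, where $a,b$ are $\A$-measurable and $1/K\leq a\leq K$.
\item[(E2)] $H_{s+m}(V|\A)-H_s(V|\A)=H([V]_{s+m}\,|\,[V]_s,\A)$. This number lies in $[0,m]$ and does not increase when $\A$ is enlarged.
\item[(E3)] $H_s(\eta*\nu)\geq H_s(\eta)-O(1)$.
\item[(E4)] Two probability vectors with $N$ entries at $\ell^1$-distance $d$ have entropies that differ by at most $d\log N+1$.
\end{itemize}

The next statement is Hochman's inverse theorem, after rescaling to $[0,1]$ and averaging over the components of each level.

\begin{proposition}[\cite{Hochman}, Theorem 2.7]
\label{pr:hochman}
Let $J$ be a bounded interval, $\varepsilon>0$, and $m$ a large integer. There is $\delta>0$ such that the following holds for all large $M$. If $\eta,\nu$ are probability measures on $J$ and $H_M(\eta*\nu)<H_M(\eta)+\delta M$, then all but $\varepsilon M$ of the integers $s\in[1,M]$ satisfy
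$$
H_{s+m}(\eta)-H_s(\eta)\geq(1-\varepsilon)m\qquad\text{or}\qquad H_{s+m}(\nu)-H_s(\nu)\leq\varepsilon m.
$$
\end{proposition}

We also use a consequence of the Besicovitch differentiation theorem.
\begin{itemize}
\item[(D)] If $\nu\ll\mu$ are finite measures on $\R^k$, then they have the same lower and upper local dimensions at $\nu$-almost every point.
\end{itemize}

\subsection{The linearized maps}

\begin{lemma}
\label{lm:real}
The bounds \eqref{eq:chi} hold, and $\chi$ is continuous in $c$. For $Y$ in the positive quadrant,
$$\lambda|Y|\leq|A_iY|\leq|Y|\qquad\text{and}\qquad|Q_\omega(Y)|\leq|Y|^2/(1-c).$$
Let $\bar c<1$ and $c,c_0,c_1,\ldots\in[0,\bar c]$. If the matrix and the form $b_i$ used at time $n$ in \eqref{eq:Q} are computed with $c_n$ instead of $c$, then the sum changes by at most $K|Y|^2\sup_n|c_n-c|$, where $K$ depends only on $\bar c$.
\end{lemma}

\begin{proof}
We have $\norm{A_i}=1$, $\norm{A_2A_1}=1-\alpha(1-c)$ and $\norm{A^n_\omega}^2\geq\det A^n_\omega=\lambda^n$. The word $12$ has positive probability by ergodicity, and its occurrences do not overlap. This gives \eqref{eq:chi}. Continuity follows from the entrywise inequalities $A_i(c)\leq A_i(c')\leq(c'/c)A_i(c)$ for $c\leq c'$.

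Next, $|Y|-|A_1Y|=(1-c)\alpha u$ and $|b_1(Y)|\leq\alpha u|Y|$, and symmetrically for the index $2$. So the absolute values of the terms of \eqref{eq:Q} add up to at most $|Y|^2/(1-c)$. Split this sum according to the value of $\omega_n$. Each of the two parts is increasing in every $c_n$. For constant $c_n=c$, each is a power series in $c$ with non-negative coefficients, bounded by $|Y|^2/(1-c)$. It is therefore $K|Y|^2$-Lipschitz on $[0,\bar c]$, and the last assertion follows.
\end{proof}

In the coordinate $z=u/(u+v)$, the matrices act by
$$\psi_1(z)=\frac{\lambda z}{1-\alpha(1-c)z},\qquad\psi_2(z)=1-\psi_1(1-z).$$
Note that $\psi_i'\geq\lambda$ on $[0,1]$. We now let $\lambda=1-\alpha$ be complex.

\begin{lemma}
\label{lm:complex}
Fix $c,\lambda_1\in(0,1)$. There is a connected complex neighborhood $\mathcal U$ of $[0,\lambda_1]$ with the following properties.
\begin{itemize}
\item[(a)] For $\lambda\in\mathcal U$, the compositions $\psi_{\omega_{-1}}\circ\dots\circ\psi_{\omega_{-n}}$ converge on $[0,1]$ to a constant $z(\omega)$, at an exponential rate which is uniform in $\omega$ and $\lambda$.
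\item[(b)] The number $z(\omega)$ and the coefficients of $Q_\omega$ are holomorphic functions of $\lambda\in\mathcal U$, bounded uniformly in $\omega$.
\item[(c)] At $\lambda=0$ we have $z(\omega)=\omega_{-1}-1$. If both letters occur infinitely often in $(\omega_n)_{n\geq0}$, we also have $Q_\omega(1,1)=(-1)^{\omega_0-1}(1-c^2)/(1+c^2)$ there.
\end{itemize}
\end{lemma}

\begin{proof}
Let $0<t<c/(1-c)$ and let $\mathcal D$ be the closed disc with diameter $[-t,1+t]$. For $\lambda\in[0,\lambda_1]$, the map $\psi_1$ has no pole in $\mathcal D$, and it multiplies each point of the diameter by a factor in $[0,1)$. Being a real M\"obius map or a constant, it sends $\mathcal D$ into its interior. By symmetry, so does $\psi_2$. Hence, for $\lambda$ in a small neighborhood $\mathcal U$ of $[0,\lambda_1]$, both maps send $\mathcal D$ into a fixed compact subset of its interior. The Schwarz--Pick lemma gives (a), and (b) for $z$.

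Shrink $\mathcal U$ so that $|\lambda|+c|1-\lambda|\leq r<1$ on it. For complex $Y$ we then have $|A_1Y|\leq|Y|-(1-r)|u|$ and $|b_1(Y)|\leq2|u||Y|$, and symmetrically for the index $2$. So \eqref{eq:Q} converges absolutely, with partial sums bounded by $2|Y|^2/(1-r)$. Vitali's theorem gives (b) for $Q_\omega$.

At $\lambda=0$ we have $\psi_1\equiv0$ and $\psi_2\equiv1$, and a repeated letter has no effect. If $\omega_0=1$, then
$$Q_\omega(u,v)=u(v+cu)-(v+cu)^2(c-c^3+c^5-\cdots)=\frac{(v+cu)(u-cv)}{1+c^2}.$$
If $\omega_0=2$, exchange $u$ and $v$ and change the sign.
\end{proof}

\subsection{Exponential separation}
Write $\omega'\sim_n\omega$ if $\omega'\neq\omega$ and $\omega'_i=\omega_i$ for all $i\notin[0,n)$.

\begin{proposition}
\label{pr:sep}
Assume $h>0$ and fix $c\in(0,1)$. For almost every $\alpha\in(0,1)$ there is $R$ such that
$$
\PP\big(|S(\omega)-S(\omega')|>2^{-Rn}\ \text{ for all }\ \omega'\sim_n\omega\big)\longrightarrow1.
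$$
\end{proposition}

\begin{proof}
It suffices to consider $\lambda$ in an interval $[\lambda_0,\lambda_1]\subset(0,1)$. We say that a statement holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$. For a quadratic form $Q$, put $\norm Q\eqdef\max_{z\in[0,1]}|Q(z,1-z)|$.

We start with a classical estimate. Given $K_0$, there are $K,a>0$ such that every holomorphic function $\varphi$ on $\mathcal U$ with $|\varphi|\leq K_0$ and $|\varphi(0)|\geq1/K_0$ satisfies
\begin{equation}
\label{eq:cartan}
\mathrm{Leb}\{\lambda\in[0,\lambda_1]\colon|\varphi(\lambda)|\leq r\}\leq Kr^a\qquad\text{for all }r>0.
\end{equation}
Indeed, these functions form a compact family which does not contain $0$. By Hurwitz's theorem, on $[0,\lambda_1]$ each of them is a monic polynomial of uniformly bounded degree times a function whose modulus is uniformly bounded below.

\emph{Step 1. For almost every $\lambda$ there is $R_1$ such that, with high probability,}
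\begin{equation}
\label{eq:sepQ}
\norm{Q_\omega-Q_{\omega'}}\geq2^{-R_1n}\quad\text{for all }\omega'\sim_n\omega.
\end{equation}
If $j<n$ is the first place where $\omega$ and $\omega'$ differ, then
$$Q_\omega-Q_{\omega'}=(Q_{\theta^j\omega}-Q_{\theta^j\omega'})\circ A^j_\omega.$$
Since $\norm{(A_\omega^j)^{-1}}\leq2\lambda^{-j}$, the norm of this form is at least $\lambda^{2n}|\varphi(\lambda)|/K$, where $\varphi=(Q_{\theta^j\omega}-Q_{\theta^j\omega'})(1,1)$. By Lemma \ref{lm:complex}, for almost every $\omega$ we can apply \eqref{eq:cartan} to $\varphi$ with $r=2^{-2n/a}$. There are fewer than $2^n$ sequences $\omega'$. So the probability that $|\varphi(\lambda)|\leq r$ for one of them has integral at most $K2^{-n}$ in $\lambda$. Summing over $n$ proves the claim.

\emph{Step 2. Let $\zeta$ be the law of $z$. For almost every $\lambda$ there is $R_2$ such that, with high probability,}
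\begin{equation}
\label{eq:sepz}
\zeta\big(B(z(\omega),2^{-R_2n})\big)\leq2^{-3n}.
\end{equation}
Let $l=\lceil4n/h\rceil$. By the Shannon--McMillan--Breiman theorem, with high probability the sequences $\tilde\omega$ that agree with $\omega$ on $[-l,0)$ have total measure at most $2^{-3n-1}$. For any other $\tilde\omega$, let $-j-1$ be the last negative place where the two differ. Then $j<l$ and
$$|z(\omega)-z(\tilde\omega)|\geq\lambda_0^{l}\,|z(\theta^{-j}\omega)-z(\theta^{-j}\tilde\omega)|.$$
The last difference equals $\pm1$ at $\lambda=0$. Let $\Pi_n(\lambda)$ be the $\PP\times\PP$-measure of the set of such pairs with $|z(\omega)-z(\tilde\omega)|\leq2^{-R_2n}$. By \eqref{eq:cartan}, we have $\int_{\lambda_0}^{\lambda_1}\Pi_n\,d\lambda\leq K2^{-4n}$ if $R_2$ is large. Thus $2^{3n}\Pi_n(\lambda)\to0$ for almost every $\lambda$, and Markov's inequality gives the claim.

\emph{Step 3.} Fix $\lambda$ as in both steps. Put $R=R_1+2R_2+2$ and $N=Ln$, with $L$ a large integer. Consider the words $w^-=(\omega_{-N},\dots,\omega_{-1})$ and $w^+=(\omega_0,\dots,\omega_{N-1})$. For $\omega'\sim_n\omega$ we have
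$$S(\omega)-S(\omega')=(Q_\omega-Q_{\omega'})(z(\omega),1-z(\omega)).$$
Truncating both series after $N$ terms changes $Q_\omega-Q_{\omega'}$ by at most $K\norm{A^{N-n}_{\theta^n\omega}}^2$. For large $L$, this is at most $2^{-Rn}$ with high probability. By Lemma \ref{lm:complex}(a), we may also assume that $z$ varies by at most $2^{-R_2n}/3$ on each cylinder $[w^-]$.

Let $\Omega_n$ be the set of $\omega$ that satisfy this truncation bound, \eqref{eq:sepQ} and \eqref{eq:sepz}, but for which the separation in the statement fails. If $\omega\in\Omega_n$, then one of the truncated differences has norm at least $2^{-R_1n-1}$, and modulus at most $2^{1-Rn}$ at $z(\omega)$. Now, a polynomial of degree at most two and norm one has modulus at most $r$ on at most two subintervals of $[0,1]$, each of length $O(\sqrt r)$. The truncated differences are determined by $w^+$. Hence, for large $n$, the point $z(\omega)$ lies in one of at most $2^{n+1}$ intervals of length $2^{-R_2n}/3$ which depend only on $w^+$.

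Fix one such interval. The cylinders $[w^-]$ that contain a point of $\Omega_n$ with $z$ in this interval are all mapped by $z$ into a single ball as in \eqref{eq:sepz}. So their total measure is at most $2^{-3n}$. Summing over the pairs $(w^-,w^+)$ that occur in $\Omega_n$, we obtain
$$\sum\PP[w^-]\,\PP[w^+]\leq2^{1-2n}.$$
By the Shannon--McMillan--Breiman theorem, $\PP[w^-w^+]\leq2^n\,\PP[w^-]\,\PP[w^+]$ with high probability. Therefore $\PP(\Omega_n)\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:two}}
Fix $\alpha$ and $c$. Put $\rho_n(\omega)\eqdef|A^n_\omega Z(\omega)|^2$, and let $S_n$ be the sum of the first $n$ terms of the series defining $S$. Both are $\F_n$-measurable, and
\begin{equation}
\label{eq:cocycle}
S=S_n+\rho_n\,S\circ\theta^n,\qquad\lambda^2\rho_n\leq\rho_{n+1}\leq\rho_n.
\end{equation}
Almost surely both entries of $Z$ are positive, because the past contains the word $12$. Hence $g\eqdef-\log\rho_1$ is almost surely positive, and $-\log\rho_n=\sum_{j<n}g\circ\theta^j=2\chi n+o(n)$. If $\tau$ is a finite stopping time, then the conditional law of $S\circ\theta^\tau$ given $\F_\tau$ is $\eta_{\theta^\tau\omega}$. We write $F_s(\omega)\eqdef H_s(\eta_\omega)$.

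\begin{lemma}
\label{lm:gamma}
There is $\gamma\in[0,1]$ such that $F_s/s\to\gamma$ in $L^1(\PP)$. Moreover,
\begin{equation}
\label{eq:uniform}
\lim_{m\to\infty}\limsup_{M\to\infty}\frac1M\sum_{s=1}^M\E\Big|\frac{F_{s+m}-F_s}m-\gamma\Big|=0.
\end{equation}
\end{lemma}

\begin{proof}
For real $s\geq0$, let $\tau_s\eqdef\min\{n\colon\rho_n\leq2^{-s}\}$. Working under $\PP(\cdot\,|\F_0)$, condition further on $\F_{\tau_s}$ and use (E1), (E2) and \eqref{eq:cocycle}. This gives
\begin{equation}
\label{eq:concave}
F_{s+m}-F_s\geq\E[F_m\circ\theta^{\tau_s}\,|\,\F_0]-K.
\end{equation}
We have $\tau_s=n+1$ for $s$ in an interval of length $g(\theta^n\omega)$. So for bounded $G$, Birkhoff's theorem yields
$$
\frac1M\int_0^MG\circ\theta^{\tau_s}\,ds\longrightarrow\hat\E G\eqdef\frac{\E[g\cdot G\circ\theta]}{2\chi}\qquad\text{almost surely}.
$$
Here $\hat\E$ is the expectation for a probability $\hat\PP$ equivalent to $\PP$. Integrating \eqref{eq:concave} over $[0,M]$, we get $\liminf F_M/M\geq(\hat\E F_m-K)/m$ for every $m$. Thus, almost surely,
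$$\liminf_{M\to\infty}F_M/M\geq\gamma\eqdef\limsup_{m\to\infty}\hat\E F_m/m.$$
Since $0\leq F_M\leq M+K$, it follows that $F_M/M\to\gamma$ in $L^1(\hat\PP)$, and hence in $L^1(\PP)$.

Each $n$ equals $\tau_s$ for at most $K$ integers $s$, and $\tau_M/M\to1/2\chi$. By \eqref{eq:concave} and Birkhoff's theorem,
$$
\limsup_{M\to\infty}\frac1M\sum_{s=1}^M\E\Big(\gamma-\frac{F_{s+m}-F_s}m\Big)^+\leq K\,\E\Big|\frac{F_m}m-\gamma\Big|+\frac Km.
$$
Without the positive part, the same average telescopes and tends to $0$. This proves \eqref{eq:uniform}.
\end{proof}

\begin{lemma}
\label{lm:growth}
Assume $\gamma<1$ and let $\varepsilon>0$. There is $\delta\in(0,1)$ such that, for all large $M$, there is a set $\Lambda_M$ with $\PP(\Lambda_M)\geq1-\varepsilon$ and the following property. If $\omega\in\Lambda_M$ and $\nu$ is a probability measure on $[0,\lambda^{-2}]$ with $H_M(\nu)\geq\varepsilon M$, then
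$$H_M(\eta_\omega*\nu)\geq F_M(\omega)+\delta M.$$
\end{lemma}

\begin{proof}
Let $\varepsilon'=\min\{\varepsilon/4,(1-\gamma)/2\}$. Let $\Lambda_M$ be the set where $F_{s+m}-F_s\geq(1-\varepsilon')m$ for at most $\varepsilon'M$ integers $s\in[1,M]$. By \eqref{eq:uniform}, we can fix a large $m$ such that $\PP(\Lambda_M)\geq1-\varepsilon$ for all large $M$. Take $\delta$ from Proposition \ref{pr:hochman} for $\varepsilon'$ and $m$. If the conclusion failed, then $H_{s+m}(\nu)-H_s(\nu)\leq\varepsilon'm$ for all but $2\varepsilon'M$ values of $s$. Summing over $s$ would give $H_M(\nu)\leq3\varepsilon'M+O(m)<\varepsilon M$.
\end{proof}

The next lemma is the central step.

\begin{lemma}
\label{lm:key}
If the conclusion of Proposition \ref{pr:sep} holds and $\gamma<1$, then $h\leq2\chi\gamma$.
\end{lemma}

\begin{proof}
Choose an integer $R>2\chi+1$ such that the separation holds with exponent $R-1$. Fix $r\in(2\chi,R)$. It suffices to show that $h\leq r\gamma$.

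Let $n$ be large and $w\eqdef(\omega_0,\dots,\omega_{n-1})$. Let $\tilde Y$ be obtained by rounding each entry of $A^n_\omega Z$ down to an integer power of $2^{1/n}$. These entries lie between $\lambda^n\min\{z,1-z\}$ and $1$. So, given $\F_0$, the vector $\tilde Y$ takes at most $\min\{2^n,K(z)n^4\}$ values. By dominated convergence, $H(\tilde Y|\F_0)=o(n)$. For $j\geq n$, put
$$
\HH_j\eqdef\sigma(\F_0,\tilde Y,\omega_n,\dots,\omega_{j-1})\subset\F_j,\qquad
\tilde Y_j\eqdef A^{j-n}_{\theta^n\omega}\tilde Y,\qquad\tilde\rho_j\eqdef|\tilde Y_j|^2.
$$
Since the matrices are non-negative,
\begin{equation}
\label{eq:round}
|A^j_\omega Z-\tilde Y_j|\leq|\tilde Y_j|/n.
\end{equation}
Consider the $(\HH_j)$-stopping times $\sigma_s\eqdef\min\{j\geq n\colon\tilde\rho_j\leq2^{-s}\}$. Set $\sigma^*\eqdef\sigma_{(R+1)n}$ and $\HH^*\eqdef\HH_{\sigma^*}$. Fix an integer $L>(R+1)/2\chi$. As $\rho_j=2^{-2\chi j+o(j)}$, for each fixed $l$ we have
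\begin{equation}
\label{eq:times}
\PP\big(n+l\leq\sigma_{rn}\leq\sigma^*\leq Ln\big)\longrightarrow1.
\end{equation}

\emph{Step 1. We have $H_{Rn}(S|\HH^*)\geq hn-o(n)$.}
First,
$$
H(w|\HH_{Ln})\geq H(\omega_0,\dots,\omega_{Ln-1}|\F_0)-H(\omega_n,\dots,\omega_{Ln-1})-H(\tilde Y|\F_0)=hn-o(n).
$$
Hence $H(w|\HH^*)\geq H(w|\HH_{Ln})-n\PP(\sigma^*>Ln)\geq hn-o(n)$.

Suppose that $\omega$ is in the separation event, and that $\omega''$ has the same $\HH^*$-data and the same $[S]_{Rn}$, but a different word $w''$. Replace $w$ by $w''$ in $\omega$ to obtain $\omega'\sim_n\omega$. Then $\omega'$ and $\omega''$ agree before time $\sigma^*$, so $|S(\omega')-S(\omega'')|\leq K2^{-(R+1)n}$. This gives $|S(\omega)-S(\omega')|\leq K2^{-Rn}$, which is impossible for large $n$. Thus $w$ is determined by $\HH^*$ and $[S]_{Rn}$ on an event of probability tending to $1$. It follows that $H(w|\HH^*,[S]_{Rn})=o(n)$, which proves the claim.

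Now $H_{rn}(S|\HH^*)\leq H_{rn}(S|\F_0)=r\gamma n+o(n)$. Assume for a contradiction that $a\eqdef(h-r\gamma)/(R-r)>0$. Let $\mathrm{av}_s$ denote the average over the integers $s\in[rn,Rn)$. For each fixed $M$, telescoping gives, as $n\to\infty$,
\begin{align}
\mathrm{av}_s\big(H_{s+M}(S|\HH^*)-H_s(S|\HH^*)\big)&\geq aM-o(1),\label{eq:av1}\\
\mathrm{av}_s\big(H_{s+M}(S|\F_0)-H_s(S|\F_0)\big)&=\gamma M+o(1).\label{eq:av2}
\end{align}
Each $j>n$ equals $\sigma_s$ for at most $K$ integers $s$. By \eqref{eq:times} and stationarity, there is a constant $K_1$ such that every bounded $G\geq0$ satisfies
\begin{equation}
\label{eq:sample}
\limsup_{n\to\infty}\ \mathrm{av}_s\,\E[G\circ\theta^{\sigma_s}]\leq K_1\,\E G.
\end{equation}
Choose $\varepsilon$ with $(1+K_1)\varepsilon\leq a/2$, and take $\delta$ and $\Lambda_M$ from Lemma \ref{lm:growth}. In the next two steps $M$ is large and fixed, $n\geq2^M$, and the terms $o(1)$ are uniform in $s$.

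\emph{Step 2. The word $w$ produces a random translation with positive entropy.}
Fix $s$, and write $\sigma=\sigma_s$ and $U=S_\sigma$. Let $\A\subset\F_\sigma$ be generated by $\HH_\sigma$ and $[U]_s$. Put
$$U'\eqdef(U-2^{-s}[U]_s)/\tilde\rho_\sigma\quad\text{on }\{\sigma>n\},$$
and $U'\eqdef0$ on $\{\sigma=n\}$, an event in $\A$ of probability $o(1)$. On $\{\sigma>n\}$ we have $\lambda^22^{-s}\leq\tilde\rho_\sigma\leq2^{-s}$. So the conditional law $\nu_s$ of $U'$ given $\A$ is carried by $[0,\lambda^{-2}]$. By (E1) and (E2),
$$
\E H_M(\nu_s)\geq H_{s+M}(U|\HH^*)-H_s(U|\HH^*)-K-o(1).
$$
By \eqref{eq:round}, the difference $S-U$ is within $O(2^{-s}/n+2^{-(R+1)n})=O(2^{-s-M})$ of the $\HH^*$-measurable variable $\sum_{\sigma\leq j<\sigma^*}b_{\omega_j}(\tilde Y_j)$. So by (E1) we may replace $U$ by $S$ in the last display. Since $H_M(\nu_s)\leq M+K$, inequality \eqref{eq:av1} gives
\begin{equation}
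\label{eq:nu}
\mathrm{av}_s\,\PP\big(H_M(\nu_s)\geq\varepsilon M\big)\geq a-\varepsilon-K/M-o(1).
\end{equation}

\emph{Step 3. This translation is almost independent of the future.}
On $\{\sigma>n\}$, equations \eqref{eq:cocycle} and \eqref{eq:round} give
$$S=2^{-s}[U]_s+\tilde\rho_\sigma\,(U'+S\circ\theta^\sigma)+O(2^{-s-M}).$$
We also have $H_s(S|\A)\leq K$. By (E2) and (E1),
\begin{equation}
\label{eq:sum}
H_{s+M}(S|\F_0)-H_s(S|\F_0)\geq H_M(U'+S\circ\theta^\sigma\,|\,\A)-K-o(1).
\end{equation}
Let $\mathbf p(\omega)$ be the conditional law of $[S]_M$ given $\F_0$, which is a finite probability vector. Put
$$\mathbf p_l\eqdef\E[\mathbf p\,|\,\omega_{-l},\dots,\omega_{-1}],\qquad d_l\eqdef\norm{\mathbf p-\mathbf p_l}_1.$$
By martingale convergence, $\E d_l\to0$ as $l\to\infty$.

Given $\F_\sigma$, the variable $U'$ is known and $[S\circ\theta^\sigma]_M$ has law $\mathbf p\circ\theta^\sigma$. On $\{\sigma\geq n+l\}$ the vector $\mathbf p_l\circ\theta^\sigma$ is $\A$-measurable. On this event, the conditional law of the pair $(U',[S\circ\theta^\sigma]_M)$ given $\A$ is therefore within $\E[d_l\circ\theta^\sigma|\A]$ of $\nu_s\times(\mathbf p_l\circ\theta^\sigma)$ in total variation norm. The latter measure is within $d_l\circ\theta^\sigma$ of $\nu_s\times(\mathbf p\circ\theta^\sigma)$. By (E1), (E4) and \eqref{eq:times}, for fixed $l$,
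\begin{equation}
\label{eq:conv}
H_M(U'+S\circ\theta^\sigma|\A)\geq\E H_M(\eta_{\theta^\sigma\omega}*\nu_s)-K-KM\,\E[d_l\circ\theta^\sigma]-o(1).
\end{equation}
Finally, by (E3) and Lemma \ref{lm:growth},
$$
\E H_M(\eta_{\theta^\sigma\omega}*\nu_s)\geq\E[F_M\circ\theta^\sigma]-K+\delta M\Big(\PP\big(H_M(\nu_s)\geq\varepsilon M\big)-\PP(\theta^\sigma\omega\notin\Lambda_M)\Big).
$$

Combine this with \eqref{eq:sum} and \eqref{eq:conv}, average over $s$, divide by $M$, and let $n\to\infty$. Using \eqref{eq:av2}, \eqref{eq:sample} and \eqref{eq:nu}, we obtain
$$
\gamma\geq\gamma-K_1\E\Big|\frac{F_M}M-\gamma\Big|+\frac{\delta a}2-\frac KM-KK_1\,\E d_l.
$$
Letting first $l\to\infty$ and then $M\to\infty$ gives $\delta a\leq0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Put $\gamma^*\eqdef\min\{1,h/2\chi\}$ and $I_s\eqdef-\log\eta_\omega(B(S(\omega),2^{-s}))$. For almost every $\alpha$ we have $\gamma\geq\gamma^*$. This is trivial if $h=0$, and follows from Proposition \ref{pr:sep} and Lemma \ref{lm:key} otherwise. A ball of radius $2^{-s}$ meets at most three cells of length $2^{-s}$, so Jensen's inequality gives $\E I_s\geq\E F_s-\log3$. Thus $\liminf\E I_s/s\geq\gamma^*$, and it remains to show that $\E(I_s/s-\gamma^*)^+\to0$.

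Counting cells gives $\PP(I_s>s+K+t)\leq2^{-t}$ for $t\geq0$. So $I_s/s$ is uniformly integrable and $\E(I_s/s-1)^+\to0$. Next, let $\iota\eqdef-\log\PP(\omega_0|\F_0)$ be the information function, whose mean is $h$. By \eqref{eq:cocycle}, every sequence that agrees with $\omega$ before time $\tau_{s+K}$ is mapped by $S$ into $B(S(\omega),2^{-s})$, if $K$ is large. Hence $I_s\leq\sum_{j<\tau_{s+K}}\iota\circ\theta^j$. By Birkhoff's theorem, $\limsup I_s/s\leq h/2\chi$ almost surely, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:one}}
Write $u=u_1$, $v=u_2$, $Y(x)=(u(x),v(x))$ and $\Gamma=\partial C_1\cap\partial C_2$. Extend $c$ to a neighborhood of $p$ by $c(x)=-\inner{\nabla u(x)}{\nabla v(x)}$. Let $B$ be so small that, on a neighborhood of its closure, the functions $u,v$ and the nearest point projection $\pi$ onto $\Gamma$ are smooth, $\norm{x-\pi x}\leq K|Y(x)|$, and $c(x)\in[\underline c,\bar c]\subset(0,1)$. The maps $f_i$ are non-expansive and fix $p$, so they preserve $B$. Put $W\eqdef B\setminus(C_1\cup C_2)$.

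For $x\in W$, the map $f_1$ moves $x$ along a segment of length $\alpha u(x)$ in the direction $-\nabla u$. Along this segment $\nabla u$ is constant, $u$ decreases with unit speed, and $v$ increases with speed $c(\cdot)$. The situation for $f_2$ is symmetric. Hence $W$ is invariant, and for $x_0\in W$ the vectors $Y_n\eqdef Y(X_n)$ satisfy
\begin{equation}
\label{eq:exact}
Y_{n+1}=A_{\omega_n}(c_n)Y_n,
\end{equation}
where $c_n$ is the mean of $c(\cdot)$ over $[X_n,X_{n+1}]$. Each step lowers $|Y|$ by at least $1-\bar c$ times its length. So the polygonal path $X_n,X_{n+1},\dots$ has length at most $|Y_n|/(1-\bar c)$.

From now on we only consider sequences $\omega$ in which both letters occur infinitely often. The limit $X=X(x_0,\omega)$ is then fixed by both maps, so it lies on $\Gamma$, and $\norm{X_n-X}$ is comparable to $|Y_n|$. Also $c_n\to c(X)$. Compare \eqref{eq:exact} entrywise with the products for rational values of $c$ on either side of $c(X)$. By the continuity of $\chi$, almost surely
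\begin{equation}
\label{eq:rate}
|Y_n|=2^{-\chi(\alpha,c(X))n+o(n)}.
\end{equation}

\begin{lemma}
\label{lm:area}
Let $e$ be a unit vector and $\beta(y)\eqdef\inner e{\kappa(y)}/(2(1-c(y)^2))$ for $y\in\Gamma$. Let $Q_\omega$ be computed with any $c^*\in[\underline c,\bar c]$. Then, uniformly in $\omega$ and $x\in W$, with $Y=Y(x)$,
$$
\inner e{X(x,\omega)-\pi x}=E(x)+\beta(\pi x)\,Q_\omega(Y)+O\big(|Y|^3+|Y|^2|c(x)-c^*|\big),
$$
where $E(x)=O(|Y|^2)$ does not depend on $\omega$. In particular,
\begin{equation}
\label{eq:quadratic}
\norm{X(x,\omega)-\pi x}\leq K_0|Y(x)|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $G=\inner e{\pi(\cdot)}$. There are unique smooth functions $a,b$ such that the form $\vartheta=dG-a\,du-b\,dv$ annihilates $\nabla u$ and $\nabla v$. At a point of $\Gamma$, the derivative of $\pi$ is the orthogonal projection onto the tangent space, so $a$ and $b$ vanish on $\Gamma$. At $y=\pi x$ we may therefore write $da=a'du+a''dv$ and $db=b'du+b''dv$. At this point,
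$$
\inner e{\kappa(y)}=\vartheta([\nabla u,\nabla v])=-d\vartheta(\nabla u,\nabla v)=(b'-a'')(1-c(y)^2).
$$
Thus $\beta(y)=(b'-a'')/2$, and
$$
(a'u+a''v)\,du+(b'u+b''v)\,dv=d\Phi+\beta(y)(u\,dv-v\,du),
$$
where $2\Phi=a'u^2+(a''+b')uv+b''v^2$.

The form $\vartheta$ vanishes along the polygonal path from $x$ to $X$. This path has length $O(|Y|)$ and stays within $O(|Y|)$ of $y$. Integrating, we get
$$G(X)-G(x)=-\Phi(Y)+\beta(y)\int(u\,dv-v\,du)+O(|Y|^3).$$
On the $n$-th segment, the last integral is $\det(Y_n,Y_{n+1})+O(\norm{X_{n+1}-X_n}^3)$. Since $|c_n-c(x)|\leq K|Y|$, the result follows from \eqref{eq:exact} and Lemma \ref{lm:real}, with $E(x)=-\Phi(Y)$.
\end{proof}

\begin{lemma}
\label{lm:submersion}
For almost every $\omega$, the map $X(\cdot,\omega)\colon W\to\Gamma$ is a $C^1$ submersion.
\end{lemma}

\begin{proof}
By \eqref{eq:exact}, we have $|Y_n|\leq K\norm{A^n_\omega(\bar c)}$ uniformly on $W$, and these bounds are almost surely summable. Put $L_i\eqdef\mathrm{Id}-\alpha\nabla u_i(X)\nabla u_i(X)^{T}$. Then $Df_i(X_n)=L_i+O(|Y_n|)$, and all these linear maps have Euclidean norm at most $1$. Hence, for $n>N$,
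$$
\norm{Df_{\omega_{n-1}}(X_{n-1})\cdots Df_{\omega_N}(X_N)-L_{\omega_{n-1}}\cdots L_{\omega_N}}\leq\varepsilon_N,
$$
where $\varepsilon_N\to0$ does not depend on $n$ or $x_0$.

The map $L_i$ is the identity on $T_X\Gamma$. On the normal plane it acts as $A_i(c(X))$, in the coordinates $(du,dv)$. So the second product tends to the orthogonal projection $\Pi$ onto $T_X\Gamma$ as $n\to\infty$, uniformly in $x_0$. It follows that the derivatives $DX_n$ with respect to $x_0$ are uniformly Cauchy, and that $DX=\Pi_N\,DX_N$ with $\norm{\Pi_N-\Pi}\leq\varepsilon_N$. Since projections are monotone,
\begin{equation}
\label{eq:bilip}
\norm{f_i(x)-f_i(x')}\geq\lambda\norm{x-x'}\qquad\text{for all }x,x'\in\R^k.
\end{equation}
Thus $DX_N$ is invertible. Taking $\varepsilon_N<1$ shows that $DX$ has rank $k-2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
The rate of convergence is \eqref{eq:rate}. By \eqref{eq:quadratic} applied at $X_n$,
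$$\mu\big(B(X,3K_0|Y_n|^2)\big)\geq\PP[\omega_0,\dots,\omega_{n-1}].$$
So the Shannon--McMillan--Breiman theorem gives $\overline{\dim}(\mu,X)\leq h/2\chi$ almost surely. The bound $k-2$ holds for every measure on a manifold of that dimension.

We turn to the lower bound. Let $\mathcal N$ be the Borel set of pairs $(\alpha,c)$ for which the conclusion of Theorem \ref{th:two} fails. By Fubini's theorem, for almost every $\alpha$ the set $\{y\in\Gamma\cap B\colon(\alpha,c(y))\in\mathcal N\}$ is null in $\Gamma$. By Lemma \ref{lm:submersion} and Fubini's theorem again, for almost every $x_0\in W$ we have $(\alpha,c(X))\notin\mathcal N$ almost surely. Fix such $\alpha$ and $x_0$.

Let $c^*\in[\underline c,\bar c]$ with $(\alpha,c^*)\notin\mathcal N$. Put $\gamma^*=\min\{1,h/2\chi(\alpha,c^*)\}$ and let $\varepsilon>0$. We claim that there is a neighborhood $J$ of $c^*$ such that
\begin{equation}
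\label{eq:claim}
\underline{\dim}(\mu,X)\geq\gamma^*-3\varepsilon\quad\text{almost surely on }\{c(X)\in J\}.
\end{equation}
This suffices, because $\chi$ is continuous in $c$, and countably many such neighborhoods, chosen as small as we like, cover all the admissible values $c^*$. We may assume that $3\varepsilon<\gamma^*$.

Take $e=\kappa(p)/\norm{\kappa(p)}$. As $B$ is small, $\beta\circ\pi$ is bounded below on $B$ by a positive constant. Let $Z$, $S$ and $\eta_\omega$ be computed with $c^*$. For integers $s\geq0$, put
$$T_s\eqdef\min\{n\colon|Y_n|^2\leq2^{-s}\},\qquad V\eqdef\inner eX,\qquad V_s\eqdef\inner e{\pi X_{T_s}}.$$
Then $|V-V_s|\leq K_02^{-s}$, and $|Y_{T_s}|^2\geq\lambda^22^{-s}$ for large $s$.

Let $m$ be a large integer. For rational $y$, define
$$G_s(y)\eqdef\{|V_s-y|\leq(K_0+1)2^{-s}\}\in\F_{T_s},\qquad p_s(y)\eqdef\PP(G_{s+m}(y)\,|\,\F_{T_s}),$$
and, with the convention $0/0=0$,
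$$\Psi_N(y)\eqdef\prod_{s=0}^{N-m}\Big(\frac{\mathbf 1_{G_{s+m}(y)}}{p_s(y)}\Big)^{1/m}.$$
By successive conditioning, the product of the quotients over one residue class modulo $m$ has mean at most $1$. H\"older's inequality gives
\begin{equation}
\label{eq:mart}
\E\Psi_N(y)\leq1.
\end{equation}

By Lemma \ref{lm:complex}(a), a bounded number of recent letters determines the direction of the linear orbit to any given precision. So \eqref{eq:exact} shows that, if $J$ is small enough in terms of $m$, then on $\{c(X)\in J\}$ we have, for all large $n$,
$$
\big|Y_n/|Y_n|-Z(\theta^n\omega)\big|+|Y_n|+|c(X_n)-c^*|\leq2^{-m}.
$$
For such $n$, Lemma \ref{lm:area} applied at $X_n$ shows that every $\omega'$ which agrees with $\omega$ before time $n$ satisfies
$$
V(\omega')-V(\omega)=\beta(\pi X_n)\,|Y_n|^2\big(S(\theta^n\omega')-S(\theta^n\omega)+O(2^{-m})\big).
$$
Take $n=T_s$ with $s\leq N-m$, and suppose that $|V(\omega)-y|\leq2^{-N}$. Then $\omega\in G_{s+m}(y)$, and $|V(\omega')-V(\omega)|\leq K2^{-s-m}$ for all $\omega'\in G_{s+m}(y)$. Therefore
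\begin{equation}
\label{eq:ps}
p_s(y)\leq\eta_{\theta^{n}\omega}\big(B(S(\theta^{n}\omega),K_22^{-m})\big),
\end{equation}
where $K_2$ does not depend on $m$.

By Theorem \ref{th:two}, the set
$$\Omega'_m\eqdef\big\{\omega\colon\eta_\omega\big(B(S(\omega),K_22^{-m})\big)>2^{-(\gamma^*-\varepsilon)m}\big\}$$
has probability tending to $0$ as $m\to\infty$. Each $n\geq1$ equals $T_s$ for at most $K$ integers $s$, and $\limsup T_s/s\leq K$. By Birkhoff's theorem, the set of $s$ with $\theta^{T_s}\omega\in\Omega'_m$ has upper density at most $K\PP(\Omega'_m)$. We choose $m$ so that this is less than $\varepsilon$, and then we choose $J$.

Now use \eqref{eq:ps} for the remaining large $s$, and $p_s\leq1$ for the others. Almost surely on $\{c(X)\in J\}$, there is $N_0$ such that
$$
\Psi_N(y)\geq2^{(\gamma^*-3\varepsilon)N}\quad\text{whenever }N\geq N_0\text{ and }|V-y|\leq2^{-N}.
$$
Let $\Omega(N_0)$ be the event that this holds with a given $N_0$. By \eqref{eq:mart},
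$$\PP\big(\Omega(N_0)\cap\{|V-y|\leq2^{-N}\}\big)\leq2^{-(\gamma^*-3\varepsilon)N}$$
for all rational $y$ and all $N\geq N_0$. So the image under $X$ of the restriction of $\PP$ to $\Omega(N_0)$ has lower local dimension at least $\gamma^*-3\varepsilon$ everywhere. By (D), this proves \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Theorem \ref{th:three}}
We first show that an obtuse edge does not keep both constraints violated.

\begin{lemma}
\label{lm:obtuse}
Let $q=2$ and let $B$ be a small ball centered at an obtuse edge point. Fix a sequence in which the word $12$ has positive frequency. Then the set $E$ of initial points in $B$ whose orbit never enters $C_1\cup C_2$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
On $B$ we have $\inner{\nabla u}{\nabla v}\geq t$ for some $t>0$. Along an orbit starting in $E$, the map $f_1$ replaces $(u,v)$ by $(u',v')$, where
$$u'=\lambda u,\qquad v-\alpha u\leq v'\leq v-\alpha tu.$$
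The situation for $f_2$ is symmetric. So each step multiplies $uv$ by at most $\lambda$. Each occurrence of $12$ yields a further factor $1-\alpha t$. This factor comes from the first step if $u\geq v$. Otherwise $v'>\lambda v>u'$, and it comes from the second step.

Hence there is $r<1$ such that the image of $E$ at time $n$ lies in the set $B\cap\{u,v>0,\ uv\leq K\lambda^nr^n\}$, which has volume $O(n\lambda^nr^n)$. On the other hand, the maps are injective, and a step of length $d$ has Jacobian at least $\lambda(1-Kd)$. The lengths of the steps add up to at most the initial value of $u+v$, which is small. So the image of $E$ has volume at least $\lambda^n\,\mathrm{Leb}(E)/K$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}]
For a finite word $w$, let $f_w$ be the corresponding composition. Let $D$ consist of the points $f_w(x_0)$, the points $P_{C_i}(f_w(x_0))$, and the countably many exceptions allowed by general position. If at most one of the maps moves the orbit infinitely often, then $X\in D$. Moreover, $X\in\partial C_i$ whenever $f_i$ moves the orbit infinitely often. So, if $X\notin D$, then $X$ is an obtuse or a twisted acute edge point of some type $\{i,j\}$, and each of $u_i(X_n)$, $u_j(X_n)$ is positive infinitely often.

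Cover these edge points by countably many open balls $B$ as in Theorem \ref{th:one} or Lemma \ref{lm:obtuse}. We take each ball inside all the sets other than the two which define its edge, so the other maps are the identity on it. If $X\in B$, then $X_n\in B$ for all large $n$. By \eqref{eq:bilip}, the preimage of a null set under any $f_w$ is null.

In an obtuse ball, $u_i$ and $u_j$ do not increase along the orbit. So both are positive at all large times. By Lemma \ref{lm:obtuse} and Fubini's theorem, for almost every $x_0$ this has probability zero.

In an acute ball, each of $u_i,u_j$ stays positive once it is positive. So, for some initial word $w$ of the noise, the point $x'=f_w(x_0)$ lies in $B\setminus(C_i\cup C_j)$. For almost every $\alpha$ and $x_0$, Theorem \ref{th:one} applies to all these countably many points $x'$, with the stationary noise induced on $\{i,j\}$. Let $\mu'$ be the law of the limit for that noise and the initial point $x'$, and let $\mu_w$ be the conditional law of $X$ given the initial word $w$.

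Given $w$, the law of the later letters belonging to $\{i,j\}$ is absolutely continuous with respect to the law of the induced noise. To see this, decompose according to the time of the first such letter and use stationarity. Hence $\mu_w\ll\mu'$. Also $\mu_w\ll\mu$. By (D), the local dimensions of $\mu$ and $\mu'$ agree $\mu_w$-almost everywhere, and the formula follows from Theorem \ref{th:one}.
\end{proof}

\end{document}
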